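\documentclass[11pt]{article}
\usepackage[numbers,compress]{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algcompatible}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\tf}[1]{\mathbf{#1}}
\newcommand{\As}{A_\star}
\newcommand{\Bs}{B_\star}
\newcommand{\Ks}{K_\star}
\newcommand{\Js}{J_\star}
\newcommand{\Ths}{\Theta_\star}
\newcommand{\Thh}{\widehat{\Theta}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\hinf}[1]{\lVert #1 \rVert_{\mathcal{H}_\infty}}
\newcommand{\htwo}[1]{\lVert #1 \rVert_{\mathcal{H}_2}}
\newcommand{\E}{\mathbb{E}}
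\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Otilde}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Regret Bound for Robust Adaptive Control\\
of the Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the high probability $\Otilde(T^{2/3})$ regret bound of
Dean, Mania, Matni, Recht, and Tu for their robust adaptive controller for the Linear Quadratic
Regulator (LQR). Closed loop transients are bounded by counting degrees in a Neumann series, and
the least squares error is bounded by a single exponential moment. The argument covers every time
$T$, has explicit constants, and improves the dependence on the system parameters. It also accounts
for the direct cost of the exploration inputs, which the original analysis leaves out. As a
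consequence, the bound as originally stated holds exactly when the optimal cost is nonzero.
\end{abstract}

\section{Introduction}

In adaptive LQR, a learner regulates a linear system whose matrices it does not know, and is judged
by its excess cost over the optimal controller. \citet{dean18} proposed an algorithm that alternates
least squares estimation with robust synthesis by semidefinite programming. Their main theorem
\cite[Theorem~3.3]{dean18} bounds its regret by $\Otilde(T^{2/3})$ with high probability. The
exponent comes from a simple balance between exploration and model error, but the proof is long.
It treats an infinite-dimensional synthesis problem and then its truncation, develops a calculus of
decay rates for products and inverses of transfer functions, and imports a small-ball theorem for
dependent regression. In this paper we prove the theorem, for the same algorithm, without these
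steps. Beyond textbook calculations, the only result we quote is Gaussian concentration for a
Euclidean norm.

\paragraph{Related Work.}
We know of no proof of this theorem other than the original one. The work closest to ours falls into
three groups.

\emph{Robust synthesis:}
System Level Synthesis (SLS) is due to \citet{wang19}, and the formula for the response under model
mismatch is due to \citet{matni17}. From \citet{dean17,dean18} we keep the induction over epochs and
the idea of testing the synthesis program on the optimal gain applied to the estimated model. Our
bound on powers of a perturbed matrix appears in \citet[Lemma~5]{mania19}. Counting degrees in a
polynomial approximation is the classical way to show that the inverse of a band matrix decays; see
\citet{demko84}.

\emph{Least squares with dependent data:}
The original proof relies on \citet{simchowitz18}. A more elementary route, given by
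\citet{ziemann22note} and surveyed in \cite{tutorial23}, bounds the smallest eigenvalue of the
empirical covariance by a one-sided exponential inequality and then applies the self-normalized
martingale theorem \cite{abbasi11}. We borrow that one-sided inequality, the offset process of
\citet{liang15} and \citet{ziemann22}, and a rescaling argument familiar from \citet{mendelson14}.
Combining them before taking a net removes the need for both the eigenvalue bound and the
self-normalized theorem. \citet{ziemann24} also avoids the eigenvalue bound, by
information-theoretic means.

\emph{Faster rates for other algorithms:}
Regret $\Otilde(\sqrt{T})$ is now known to be attainable in polynomial time, by a relaxation of
optimism \cite{cohen19} and by certainty equivalence \cite{faradonbeh20,mania19,simchowitz20}. These
results concern other controllers and do not imply the theorem considered here. The analyses in
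\cite{mania19,simchowitz20} combine estimation results of the kind above with perturbation theory
for the Riccati equation, which we do not need.

\paragraph{Contributions.}
Our proof consists of three lemmas and an induction. (i) The synthesis lemma treats the truncated
program directly, and obtains decay of the true response from one geometric series. (ii) The
estimation lemma bounds the operator norm error with one Cauchy--Schwarz inequality and one net.
(iii) The epoch lemma bounds the states and the cost by viewing each as the norm of a Gaussian
vector.

The shorter argument also gives a sharper bound. In the coefficient of $\Js T^{2/3}$, where $\Js$ is
the optimal cost, the exponent of the dimension falls from $1$ to $1/3$, and that of the inverse
stability margin falls from $16$ to $8/3$. Our bound contains one term that is absent from
\cite{dean18}, namely the input cost of the exploration noise. The conventions of the original
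statement absorb this term whenever $\Js>0$. When $\Js=0$, we show that the original statement is
false without it.

\section{Problem Statement and Preliminaries}

The system is
\begin{align}
  x_{k+1} = \As x_k + \Bs u_k + w_k \:, \qquad x_0 = 0 \:,
  \label{eq:dynamics}
\end{align}
with $x_k\in\R^n$, $u_k\in\R^p$, and independent noise $w_k\sim\calN(0,\sigma_w^2 I)$. The cost
matrices are $Q\succeq0$ and $R\succ0$. We abbreviate
\begin{align*}
  d = n+p \:, \qquad \Ths = \begin{bmatrix}\As & \Bs\end{bmatrix} , \qquad
  y_k = \begin{bmatrix} x_k \\ u_k\end{bmatrix} , \qquad
  W = \begin{bmatrix} Q^{1/2} & 0 \\ 0 & R^{1/2}\end{bmatrix} .
\end{align*}
Let $\Ks$ be the optimal static gain and $\Js$ its average cost. The regret is
\begin{align*}
  \mathsf{Regret}(T) = \sum_{k=1}^T \big(\norm{W y_k}^2 - \Js\big) \:.
\end{align*}
Unmarked norms are Euclidean or spectral. Let $C_\star\ge1$ and $\rho_\star\in(0,1)$ satisfy
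$\norm{(\As+\Bs\Ks)^k}\le C_\star\rho_\star^k$ for all $k\ge0$, and put
\begin{align*}
  \Gamma = \frac{C_\star(1+\norm{\Ks})}{1-\rho_\star} \:.
\end{align*}
As in \cite{dean18}, $\Otilde(\cdot)$ suppresses absolute constants and polylogarithmic factors in
$T$, $1/\delta$, $C_\star$, $1/(1-\rho_\star)$, $n$, $p$, $\norm{\Bs}$, and $\norm{\Ks}$, where
$\delta$ is the failure probability.

We use two facts about Gaussians. For a standard Gaussian vector $g$, a matrix $M$, a number
$\ell>0$, and a scalar $s\sim\calN(m,v)$,
\begin{align}
  \Pr\big(\norm{Mg} > \norm{M}_F + 2\sqrt{\ell}\,\norm{M}\big) &\le e^{-2\ell} \:,
  \label{eq:conc} \\
  \E\, e^{-s^2/2} = (1+v)^{-1/2} e^{-m^2/(2+2v)} &\le (1+v)^{-1/2} \:.
  \label{eq:laplace}
\end{align}
The first is Gaussian concentration \cite[Theorem~5.6]{blm13} for the $\norm{M}$-Lipschitz function
$g\mapsto\norm{Mg}$, whose mean is at most $\norm{M}_F$. The second follows by completing the square.

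\subsection{Preliminaries: System Responses}

Boldface letters denote series $\tf M=\sum_{k\ge0}M(k)z^{-k}$, and ``degree'' means degree in
$z^{-1}$. We write $\htwo{\tf M}^2=\sum_k\norm{M(k)}_F^2$ and
$\hinf{\tf M}=\sup_{|z|=1}\norm{\tf M(z)}$. The second norm is submultiplicative, and
\begin{align*}
  \sup_k \norm{M(k)} \le \hinf{\tf M} \le \sum_k\norm{M(k)} \:, \qquad
  \htwo{\tf M\tf N}\le\htwo{\tf M}\hinf{\tf N} \:.
\end{align*}
A subscript $x$ or $u$ selects the first $n$ or the last $p$ rows.

The \emph{true response} of a causal linear controller $\tf K$ is
$\tf\Psi=\left[\begin{smallmatrix} I\\ \tf K\end{smallmatrix}\right](zI-\As-\Bs\tf K)^{-1}$. It has
$\Psi(0)=0$ and $\Psi_x(1)=I$. Suppose that we start from any state $x_0$ and play
$u_t=\sum_{k=0}^tK(k)x_{t-k}+\eta_t$. The dynamics then read
$(zI-\As-\Bs\tf K)\tf x=zx_0+\tf w+\Bs\boldsymbol\eta$, so
\begin{align}
  y_t = \Psi(t+1)x_0 + \sum_{k=0}^{t-1}\Psi(t-k)(w_k+\Bs\eta_k)
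        + \begin{bmatrix}0\\ \eta_t\end{bmatrix} .
  \label{eq:traj}
\end{align}
In particular, the true response $\tf\Psi^\star$ of $\Ks$ satisfies
$\Js=\sigma_w^2\htwo{W\tf\Psi^\star}^2$.

SLS specifies a controller as $\tf K=\tf\Phi_u\tf\Phi_x^{-1}$, where $\Phi(0)=0$ and $\Phi_x(1)=I$.
Since $(zI-\As-\Bs\tf K)\tf\Phi_x=z\tf\Phi_x-\Ths\tf\Phi$, the true response of this controller is
\begin{align}
  \tf\Psi = \tf\Phi(I+\tf\Delta)^{-1} \:, \qquad\text{where}\quad
  I+\tf\Delta = z\tf\Phi_x-\Ths\tf\Phi \:.
  \label{eq:mismatch}
\end{align}
This identity, from \cite{matni17}, is all that we need of SLS.

\section{Algorithm and Guarantees}

Algorithm~\ref{alg:main} is Algorithm~1 of \cite{dean18}. There the parameters are specified up to
constants and logarithms, which we now fix. For any absolute constant $c\ge2$, let
\begin{gather*}
  C_x = \frac{c\,C_\star}{(1-\rho_\star)^3} \:, \qquad C_u=\norm{\Ks}C_x \:, \qquad
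  \rho = .999+.001\rho_\star \:, \qquad G=\frac{4(C_x+C_u)}{1-\rho} \:, \\
  T_i = C_T2^i \:, \qquad \sigma_{\eta,i}^2=\sigma_w^2 2^{-i/3} \:, \qquad
  F_i=(i+1)\left\lceil\frac{\log(12C_x)}{1-\rho}\right\rceil , \\
  \ell_i=\log\frac{(1+\norm{\Bs})\,G\,T_i}{\delta} \:, \qquad
  \varepsilon_i = 60(1+C_u)\frac{\sigma_w}{\sigma_{\eta,i}}\sqrt{\frac{d\,\ell_i}{T_i}} \:.
\end{gather*}
The first epoch length $C_T$ may be any integer such that
\begin{align}
  C_T \ge 720^2\, d\,(1+C_u)^2\,\Gamma^2\,\ell_0 \qquad\text{and}\qquad C_T\ge F_0\log_2(2G) \:.
  \label{eq:CT}
\end{align}
Because $\ell_0$ is logarithmic in $C_T$, these conditions allow
\begin{align}
  C_T=\Otilde\left((n+p)\frac{C_\star^4(1+\norm{\Ks})^4}{(1-\rho_\star)^8}\right) ,
  \label{eq:CTorder}
\end{align}
which is the value in the original algorithm. The analysis in \cite[Appendix~C]{dean18} raises the
exponent $8$ to $16$. That choice is also covered by our proof, but is not needed.

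\begin{algorithm}[ht]
\caption{Robust adaptive control \cite{dean18}}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE{An initial controller $\tf K^{(0)}$, $\delta\in(0,1)$, and the parameters above.}
\FOR{$i=0,1,2,\dots$}
\STATE Restart the clock at $t=0$. For $0\le t<T_i$, play
  $\tf u=\tf K^{(i)}\tf x+\boldsymbol\eta$ with independent $\eta_t\sim\calN(0,\sigma_{\eta,i}^2I)$.
\STATE Let $\Thh_i$ minimize $\sum_{t=1}^{T_i-1}\norm{x_{t+1}-\Theta y_t}^2$ over $\Theta$.
\STATE With $(\Thh,\varepsilon,F)=(\Thh_i,\varepsilon_i,F_i)$ and $\tau=C_x\rho^{F+1}$, solve
\begin{align}
\begin{split}
  \text{minimize}\quad & \frac{\htwo{W\tf\Phi}}{1-\gamma}
    \quad\text{over}\quad \gamma\in[0,1),\ \ V,\ \ \tf\Phi=\sum_{k=1}^F\Phi(k)z^{-k} \\
  \text{s.t.}\quad & z\tf\Phi_x-\Thh\tf\Phi=I+z^{-F}V \:, \quad \norm{V}\le\tau \:, \quad
    \sqrt2\,\varepsilon\hinf{\tf\Phi}\le\gamma(1-\tau) \:, \\
  & \norm{\Phi_x(k)}\le C_x\rho^k \:, \quad \norm{\Phi_u(k)}\le C_u\rho^k \quad (1\le k\le F) \:.
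\end{split}
\label{eq:program}
\end{align}
\STATE Set $\tf K^{(i+1)}=\tf\Phi_u\tf\Phi_x^{-1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our conventions follow Appendices~C and~G of \cite{dean18}. The decay constraints are indexed as in
the semidefinite program given there. Each epoch inherits the state from the previous one and starts
its controller with empty memory. The original analysis assumes $C_u\ge1$; writing $1+C_u$ in
$\varepsilon_i$ makes this unnecessary. For definiteness, the current controller is kept if
\eqref{eq:program} has no solution.

\subsection{Regret Upper Bounds}

We make the same assumption on the initial controller as \cite{dean18}.

\begin{assumption}
\label{asm:init}
The controller $\tf K^{(0)}$ stabilizes $(\As,\Bs)$, and its true response obeys
$\norm{\Psi_x(k)}\le C_x\rho^k$ and $\norm{\Psi_u(k)}\le C_u\rho^k$ for all $k$.
\end{assumption}

The estimation guarantee \cite[Theorem~3.2]{dean18} is obtained along the way.

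\begin{theorem}
\label{thm:est}
Under Assumption~\ref{asm:init}, there is an event of probability at least $1-\delta$ on which, for
every $i$, the program \eqref{eq:program} is feasible and
\begin{align*}
  \norm{\Thh_i-\Ths}\le \varepsilon_i/3 \le 20(1+C_u)\sqrt{d\,\ell_i}\;T_i^{-1/3} \:.
\end{align*}
\end{theorem}

The main result is the following explicit regret bound.

\begin{theorem}
\label{thm:regret}
Under Assumption~\ref{asm:init}, with probability at least $1-\delta$, every $T\ge1$ satisfies
\begin{align*}
  \mathsf{Regret}(T) \le
  \Big(4\sqrt{\ell_j}\,(1+\norm{\Bs}^2)\Js + 2\sigma_w^2\Tr R\Big)\,C_T^{1/3}\,T^{2/3}
  + \sigma_w^2D_j^2\big(4C_T+3j\sqrt T\big) \:,
\end{align*}
where $j=\lfloor\log_2(1+T/C_T)\rfloor$ is the epoch containing time $T$, and
$D_j=81\norm{W}G^2F_j^2(1+\norm{\Bs})^2\sqrt{d\,\ell_j}$.
\end{theorem}

The quantities $j$, $\ell_j$, and $D_j$ are polylogarithmic in $T$, so the last term is
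$o(T^{2/3})$. The statement of \cite[Theorem~3.3]{dean18} follows.

\begin{coro}
\label{cor:original}
Let Assumption~\ref{asm:init} hold, let $\Js>0$, and let $C_T$ satisfy \eqref{eq:CT} and
\eqref{eq:CTorder}, with either exponent $8$ or $16$. With probability at least $1-\delta$, for all
$T\ge0$,
\begin{align*}
  \mathsf{Regret}(T)\le\Otilde\left((n+p)
  \frac{C_\star^4(1+\norm{\Ks})^4(1+\norm{\Bs})^2\Js}{(1-\rho_\star)^{16}}\,T^{2/3}\right)
  + o(T^{2/3}) \:.
\end{align*}
\end{coro}

\citet{dean18} identify uniform control of the transients as the main obstacle in their proof. We
get past it by asking for less. If the estimation error is at most a third of $\varepsilon$, the
constraints force $\hinf{\tf\Delta}\le1/2$. Since $\tf\Delta$ has degree at most $F$, the series
for $(I+\tf\Delta)^{-1}$ needs about $k/F$ terms to reach lag $k$, so the true response decays like
$2^{-k/F}$. This rate worsens from one epoch to the next. That is harmless, because $F_i$ grows
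linearly while $T_i$ grows exponentially, and because the transients enter only logarithms and
lower order terms. The proofs are in Appendices~\ref{app:synthesis}--\ref{app:regret}.

\subsection{Regret Lower Bounds and the Cost of Exploration}

The condition $\Js>0$ does not appear in \cite{dean18}. The regret analysis there treats exploration
as added process noise $\Bs\eta_t$, which misses the direct cost $\eta_t^\top R\eta_t$. If $\Js=0$,
as when $Q=0$ and $\As$ is stable, the original statement asserts regret $o(T^{2/3})$. The next
result, proved in Appendix~\ref{app:lower}, rules this out.

\begin{proposition}
\label{prop:lower}
If $\Js=0$ and $T\ge C_T$, then with probability at least $1-\exp(-T^{2/3}/12)$,
\begin{align*}
  \mathsf{Regret}(T)\ge\tfrac16\,\sigma_w^2\lambda_{\min}(R)\,C_T^{1/3}\,T^{2/3} \:.
\end{align*}
\end{proposition}

Thus Corollary~\ref{cor:original} covers every instance for which the original statement is true,
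and Theorem~\ref{thm:regret} gives a valid bound for the remaining ones.

\section{Conclusions and Future Work}

The regret bound for robust adaptive LQR follows from a geometric series, one exponential moment,
and concentration of Gaussian norms. The finite length of the synthesized response, introduced in
\cite{dean18} to make the computation tractable, also shortens the analysis. It would be
interesting to know whether the same device simplifies the study of constrained or partially
observed problems. We have not optimized the constants or the lower order terms.

\appendix

\section{Synthesis Results}
\label{app:synthesis}

Dividing all signals by $\sigma_w$ leaves the estimates and controllers unchanged and divides all
costs by $\sigma_w^2$. We therefore take $\sigma_w=1$ in all the appendices. The first lemma is
deterministic.

\begin{lemma}
\label{lem:synthesis}
Suppose that $\norm{\Thh-\Ths}\le\varepsilon/3$ and
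$\max\{\Gamma\varepsilon,\tau\}\le\beta\le1/12$. Then \eqref{eq:program} is feasible, and the true
response of the resulting controller satisfies
\begin{align*}
  \norm{\Psi_u(1)}\le C_u \:, \qquad \norm{\Psi(k)}\le G\,2^{-k/F}\quad(k\ge1) \:, \qquad
  \htwo{W\tf\Psi}^2\le(1+36\beta)\Js \:.
\end{align*}
\end{lemma}

\begin{proof}
Let $E=\Thh-\Ths$, $S=\left[\begin{smallmatrix}I\\ \Ks\end{smallmatrix}\right]$, $M=\Ths S$, and
$\Mh=\Thh S=M+ES$.

\emph{A feasible point.} Expand $(M+ES)^k$. A product with $m$ factors $ES$ contains $m+1$ powers of
$M$, of total exponent $k-m$. Since
$C_\star\norm{ES}\le\Gamma\varepsilon(1-\rho_\star)\le(1-\rho_\star)/2$, the binomial theorem gives
\begin{align}
  \norm{\Mh^k}\le C_\star\big(\rho_\star+C_\star\norm{ES}\big)^k
  \le C_\star\Big(\frac{1+\rho_\star}{2}\Big)^k \le C_x\rho^{k+1} \:.
  \label{eq:powers}
\end{align}
Hence $\tf\Phi^\circ=S(zI-\Mh)^{-1}$, whose coefficients are $\Phi^\circ(k)=S\Mh^{k-1}$, has
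$\sum_k\norm{\Phi^\circ(k)}\le2\Gamma$. Take its truncation to degree $F$, together with $V=-\Mh^F$
and $\gamma=4\beta$. The affine constraint holds by telescoping. The bounds on $V$ and on the
coefficients hold by \eqref{eq:powers}. The $\mathcal H_\infty$ constraint holds because
$2\sqrt2\,\Gamma\varepsilon\le3\beta\le4\beta(1-\tau)$.

The resolvent identity reads $\tf\Phi^\circ=\tf\Psi^\star(I+E\tf\Phi^\circ)$, and
$\hinf{E\tf\Phi^\circ}\le\beta$. Truncation cannot increase an $\mathcal H_2$ norm, so the value of
the program is at most $(1+\beta)\sqrt{\Js}/(1-4\beta)$.

\emph{Decay.} At any feasible point, \eqref{eq:mismatch} holds with $\tf\Delta=z^{-F}V+E\tf\Phi$.
This polynomial has degree at most $F$ and no constant term, and the constraints give
\begin{align}
  \hinf{\tf\Delta}\le\tau+\gamma(1-\tau)/4\le 1/2 \:, \qquad
  \hinf{\tf\Phi}\le\frac{C_x+C_u}{1-\rho}=\frac G4 \:.
  \label{eq:Delta}
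\end{align}
Thus $\tf\Psi=\sum_{m\ge0}\tf\Phi(-\tf\Delta)^m$, where term $m$ has degree at most $(m+1)F$ and
$\mathcal H_\infty$ norm at most $2^{-m}G/4$. Only terms with $m\ge k/F-1$ contribute to $\Psi(k)$,
and summing them gives $\norm{\Psi(k)}\le G2^{-k/F}$. Also $\Psi_u(1)=\Phi_u(1)$, which has norm at
most $C_u$.

\emph{Cost.} By \eqref{eq:Delta}, $1-\hinf{\tf\Delta}\ge(1-\tau)(1-\gamma)$. At an optimal
point,\footnote{One exists. If $\Js=0$, the point constructed above is optimal. Otherwise
$2\htwo{W\tf\Phi}\ge\htwo{W\tf\Psi}\ge\sqrt{\Js}>0$ at every feasible point, so the objective
diverges as $\gamma\to1$ and its sublevel sets are compact.} therefore,
\begin{align*}
  \htwo{W\tf\Psi}\le\frac{\htwo{W\tf\Phi}}{(1-\tau)(1-\gamma)}
  \le\frac{(1+\beta)\sqrt{\Js}}{(1-\beta)(1-4\beta)}\le\frac{\sqrt{\Js}}{1-6\beta} \:.
\end{align*}
Finally, $(1-6\beta)^{-2}\le1+36\beta$ on $[0,1/12]$, because the left side is convex and the two
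sides agree at the endpoints.
\end{proof}

\section{Estimation}
\label{app:estimation}

The second lemma applies to any regression in which each covariate receives fresh Gaussian noise.

\begin{lemma}
\label{lem:ls}
Let $0<\nu,\epsilon\le1\le b$ and $\mu=\nu^2\epsilon^2$. Let $(\calF_t)$ be a filtration such that,
for $1\le t\le N$,
\begin{enumerate}[(i)]
\item $y_t\in\R^d$ is $\calF_t$-measurable, and given $\calF_{t-1}$ it is Gaussian with covariance
$\succeq\nu^2I$;
\item $w_t\in\R^n$ is $\calF_{t+1}$-measurable, and given $\calF_t$ it is $\calN(0,I)$.
\end{enumerate}
If $\Thh$ minimizes $\sum_{t=1}^N\norm{\Ths y_t+w_t-\Theta y_t}^2$ over $\Theta$, then
\begin{align*}
  \Pr\Big(\norm{\Thh-\Ths}\ge\epsilon \ \text{ and }\ \norm{y_t},\norm{w_t}\le b
  \text{ for all } t\Big) \le \Big(\frac{96\,b^2}{\mu}\Big)^{2d}e^{-N\mu/16} \:.
\end{align*}
\end{lemma}

\begin{proof}
For unit vectors $a\in\R^n$ and $v\in\R^d$, put $s_t=\epsilon\,v^\top y_t$, $\omega_t=a^\top w_t$,
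and
\begin{align*}
  f(a,v)=\sum_{t=1}^N\big(s_t^2-s_t\omega_t\big) \:.
\end{align*}

\emph{A large error makes $f$ nonpositive somewhere.} Let $E=\Thh-\Ths$, and choose $a,v$ with
$a^\top E=\norm Ev^\top$. Multiply the normal equations $\sum_t(Ey_t-w_t)y_t^\top=0$ by $a^\top$ on
the left and by $v$ on the right. This gives
$\sum_t\omega_t\,v^\top y_t=\norm E\sum_t(v^\top y_t)^2$, so
\begin{align*}
  f(a,v)=\epsilon\,(\epsilon-\norm E)\sum_t(v^\top y_t)^2\le0
  \qquad\text{whenever } \norm E\ge\epsilon \:.
\end{align*}

\emph{At a fixed pair, $f$ is unlikely to be small.} Now let $a,v$ be deterministic. Conditioning
successively from $t=N$ down to $t=1$, assumption (ii) gives
$\E\exp\sum_t(s_t\omega_t-s_t^2/2)=1$. In the same way, (i) and \eqref{eq:laplace} give
$\E\exp(-\sum_ts_t^2/2)\le(1+\mu)^{-N/2}$. The geometric mean of these two random variables is
$e^{-f/2}$, so by Cauchy--Schwarz and $\mu\le1$,
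\begin{align*}
  \E\,e^{-f(a,v)/2}\le(1+\mu)^{-N/4}\le e^{-N\mu/8} \:.
\end{align*}
Markov's inequality yields $\Pr(f(a,v)\le N\mu/8)\le e^{-N\mu/16}$.

\emph{A net.} Take $h$-nets of the two unit spheres, with $h=\mu/(32b^2)$. By the usual volume
bound, they can be chosen to form at most $(3/h)^{n+d}\le(96b^2/\mu)^{2d}$ pairs. If all
$\norm{y_t}$ and $\norm{w_t}$ are at most $b$, then moving each of $a$ and $v$ by at most $h$
changes $f$ by at most $4Nb^2h=N\mu/8$. On the event in the statement, some pair in the net
therefore has $f\le N\mu/8$. A union bound finishes the proof.
\end{proof}

\section{Regret Decomposition and Analysis}
\label{app:regret}

We first record what the parameter choices provide. Set
\begin{align*}
  \sigma_i=\sigma_{\eta,i}=2^{-i/6} \:, \qquad r_i=3\sqrt{d\,\ell_i} \:, \qquad
  H_i=3GF_i(1+\norm{\Bs}) \:, \qquad \beta_i=\tfrac1{12}\,2^{-i/3}\sqrt{\ell_i/\ell_0} \:,
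\end{align*}
so that $D_i=3\norm WH_i^2r_i$. Since $G\ge8000$ and $C_T\ge720^2$, we have $\ell_0\ge16$, and hence
$\ell_i/\ell_0=1+i\log(2)/\ell_0\le2^{2i/3}$. Together with \eqref{eq:CT},
$\rho^{F_0}\le1/(12C_x)$, and $2^i\ge i+1$, this gives
\begin{align}
  \Gamma\varepsilon_i\le\beta_i\le\tfrac1{12} \:, \qquad
  C_x\rho^{F_i}\le12^{-(i+1)}\le\beta_i \:, \qquad
  T_i/F_i\ge\log_2(2G) \:.
  \label{eq:params}
\end{align}

\subsection{Analysis of one epoch}

Call epoch $i$ \emph{well started} if its first state $x_0$ and the true response $\tf\Psi$ of
$\tf K^{(i)}$ satisfy
\begin{align*}
  \norm{x_0}\le2H_ir_i \:, \qquad \norm{\Psi_u(1)}\le C_u \:, \qquad
  \norm{\Psi(k)}\le G\,2^{-k/F_i}\quad(k\ge1) \:.
\end{align*}
The vectors $g_t=(w_t,\eta_t/\sigma_i)\in\R^d$ are independent standard Gaussians, and
\eqref{eq:traj} becomes
\begin{align}
  y_t=\Psi(t+1)x_0+\sum_{k=0}^t\Lambda(k)g_{t-k} \:, \qquad
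  \Lambda(0)=\begin{bmatrix}0&0\\0&\sigma_iI\end{bmatrix} , \quad
  \Lambda(k)=\Psi(k)\begin{bmatrix}I&\sigma_i\Bs\end{bmatrix}\ \ (k\ge1) \:.
  \label{eq:conv}
\end{align}
The steady state cost of the epoch, exploration included, is
\begin{align}
  J_i:=\htwo{W\tf\Lambda}^2\le\sigma_i^2\Tr R+(1+\sigma_i^2\norm{\Bs}^2)\htwo{W\tf\Psi}^2 \:.
  \label{eq:Ji}
\end{align}
Since $\sum_{k\ge1}2^{-k/F_i}\le2F_i$, in a well started epoch both $\sum_k\norm{\Psi(k)}$ and
$\sum_k\norm{\Lambda(k)}$ are at most $H_i$. In particular, $J_i\le d\norm W^2H_i^2\le D_i^2$.

\begin{lemma}
\label{lem:epoch}
Condition on any past for which epoch $i$ is well started. With probability at least
$1-3\delta/T_i$, all of the following hold:
\begin{enumerate}[(a)]
\item $\norm{x_{T_i}}\le2H_ir_i$;
\item $\norm{\Thh_i-\Ths}\le\varepsilon_i/3$;
\item $\sum_{t=0}^{m-1}\norm{Wy_t}^2\le mJ_i+3D_i^2\sqrt m$ for every $1\le m\le T_i$.
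\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:conc}, outside an event of probability $T_ie^{-2\ell_i}$ we have
$\norm{g_t}\le r_i$ for all $0\le t<T_i$. The state component of \eqref{eq:conv} is valid at
$t=T_i$ and does not involve $g_{T_i}$. By \eqref{eq:params}, $\norm{\Psi(T_i+1)}\le1/2$, so
$\norm{x_{T_i}}\le\norm{x_0}/2+H_ir_i\le2H_ir_i$. For $t<T_i$, the same formula shows that
$\norm{y_t}\le b:=3GH_ir_i$, and also $\norm{w_t}\le r_i\le b$.

(b) Let $\calF_t$ be the history up to and including the choice of $u_t$. By \eqref{eq:traj}, for
$1\le t<T_i$ the vector $y_t$ is the sum of an $\calF_{t-1}$-measurable vector and
\begin{align*}
  L\begin{bmatrix}w_{t-1}\\ \eta_t\end{bmatrix} , \qquad\text{where}\quad
  L=\begin{bmatrix}I&0\\ \Psi_u(1)&I\end{bmatrix} , \quad
  L^{-1}=\begin{bmatrix}I&0\\ -\Psi_u(1)&I\end{bmatrix} .
\end{align*}
As $\norm{L^{-1}}\le1+C_u$, Lemma~\ref{lem:ls} applies with $\nu=\sigma_i/(1+C_u)$,
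$\epsilon=\varepsilon_i/3$, and $N=T_i-1\ge T_i/2$. Here $\mu=400\,d\ell_i/T_i$, so
\begin{align*}
  \frac{N\mu}{16}\ge12\,d\ell_i \:, \qquad
  \frac{96b^2}{\mu}\le180\,G^4(1+\norm{\Bs})^2F_i^2T_i\le e^{4\ell_i} \:,
\end{align*}
where the last step uses $T_i\ge\max\{F_i,180\}$. The probability that the bounds in the proof of
(a) hold and (b) fails is therefore at most $e^{8d\ell_i-12d\ell_i}\le e^{-2\ell_i}$.

(c) Stack $Wy_0,\dots,Wy_{m-1}$. By \eqref{eq:conv} the result is $q+Ug$, where $g$ stacks
$g_0,\dots,g_{m-1}$, the vector $q$ is fixed with $\norm q\le\norm WH_i\norm{x_0}$, and $U$ is block
lower triangular Toeplitz with blocks $W\Lambda(k)$. We have $\norm U\le\norm WH_i$ and
$\norm U_F^2\le mJ_i$. By \eqref{eq:conc}, outside an event of probability $e^{-2\ell_i}$,
\begin{align*}
  \norm{q+Ug}\le2\norm WH_i^2r_i+\sqrt{mJ_i}+2\sqrt{\ell_i}\,\norm WH_i\le\sqrt{mJ_i}+D_i \:.
\end{align*}
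Squaring and using $J_i\le D_i^2$ gives (c) for this $m$.

The total failure probability is at most $(2T_i+1)e^{-2\ell_i}\le3\delta/T_i$, because
$e^{-\ell_i}\le\delta/T_i$.
\end{proof}

\subsection{Combining the epochs}

\begin{proof}[Proof of Theorems~\ref{thm:est} and~\ref{thm:regret}]
Epoch $0$ is well started, by Assumption~\ref{asm:init}, $x_0=0$, and $\rho^{F_0}\le1/2$. Suppose
that epoch $i$ is well started and that the conclusions of Lemma~\ref{lem:epoch} hold for it. By (b)
and \eqref{eq:params}, Lemma~\ref{lem:synthesis} applies with $\beta=\beta_i$. Since $F_i$, $H_i$,
and $r_i$ increase with $i$, that lemma and (a) show that epoch $i+1$ is well started. Summing over
the first epoch in which a conclusion fails, we find that (a)--(c) hold in all epochs with
probability at least $1-\sum_i3\delta/T_i=1-6\delta/C_T\ge1-\delta$. As $1/\sigma_i\le T_i^{1/6}$,
this proves Theorem~\ref{thm:est}.

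We work on this event. For $i\ge1$, the bound $\ell_0\ge16$ gives
$36\beta_{i-1}\le\frac34\,2^{-(i-1)/3}\sqrt{\ell_i}\le\sigma_i^2\sqrt{\ell_i}$. Hence
Lemma~\ref{lem:synthesis} and \eqref{eq:Ji} yield, for $1\le i\le j$,
\begin{align*}
  J_i-\Js\le\sigma_i^2Z \:, \qquad Z:=\Tr R+2\sqrt{\ell_j}\,(1+\norm{\Bs}^2)\Js \:.
\end{align*}
Epoch $i$ occupies the times $T_i-C_T\le k<2T_i-C_T$, so $\sigma_i^2\le(2C_T/k)^{1/3}$ at each such
$k\ge1$. By (c), epoch $0$ costs at most $4C_TD_0^2$. Applying (c) to the part of each later epoch
that lies in $[1,T]$, we obtain
\begin{align*}
  \mathsf{Regret}(T)
  &\le4C_TD_0^2+Z\sum_{k=1}^T\Big(\frac{2C_T}{k}\Big)^{1/3}+3jD_j^2\sqrt T \\
  &\le2Z\,C_T^{1/3}T^{2/3}+D_j^2\big(4C_T+3j\sqrt T\big) \:,
\end{align*}
since $\sum_{k=1}^Tk^{-1/3}\le\frac32T^{2/3}$. Restoring $\sigma_w$ gives Theorem~\ref{thm:regret}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
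The case $T=0$ is trivial. Since $C_T^{1/3}\le C_T$, the term of Theorem~\ref{thm:regret} containing
$\Js$ is within the claimed bound. The only other term that is not $o(T^{2/3})$ is $\alpha T^{2/3}$,
where $\alpha=2\sigma_w^2C_T^{1/3}\Tr R$. If $\sigma_w^2\Tr R\le C_T^{2/3}\Js$, then
$\alpha\le2C_T\Js$ and we are done. In general, considering separately $\log T\ge\alpha/\Js$ and
$\log T<\alpha/\Js$ gives
\begin{align*}
  \alpha T^{2/3}\le\Js T^{2/3}\log T+\alpha e^{\alpha/\Js} \:.
\end{align*}
The first term is within the claimed bound. The second does not depend on $T$, so it is
$o(T^{2/3})$. It can be very large when $\Js$ is small, and Theorem~\ref{thm:regret} is then the
more informative statement.
\end{proof}

\section{Lower Bound}
\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $s_k$ be the first coordinate of $u_k$, and let $v_k\le1$ be the exploration variance at time
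$k$. Every epoch that meets $[1,T]$ has $T_i\le T+C_T\le2T$, so
\begin{align*}
  \Sigma:=\sum_{k=1}^Tv_k\ge T\Big(\frac{C_T}{2T}\Big)^{1/3}\ge\tfrac23\,C_T^{1/3}T^{2/3} \:.
\end{align*}
Given the history up to $x_k$, the variable $s_k$ is Gaussian with variance $v_k$. By
\eqref{eq:laplace}, $\E\exp(-\sum_ks_k^2/2)\le\prod_k(1+v_k)^{-1/2}\le e^{-\Sigma/4}$, and Markov's
inequality gives $\Pr(\sum_ks_k^2\le\Sigma/4)\le e^{-\Sigma/8}$. When $\Js=0$ we have
$\mathsf{Regret}(T)\ge\lambda_{\min}(R)\sum_ks_k^2$, which proves the claim.
\end{proof}

\end{document}
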